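# A Short Proof of Multi-group Learning for Hierarchical Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-group learning, one predictor has to compete with the best benchmark hypothesis on each of many subgroups. Deng and Hsu (2024) showed that, when the subgroups form a hierarchy, their algorithm MGL-Tree does so at a near-optimal rate. We give a short proof of their theorem, with the same algorithm and constants, for both finite classes and VC classes. A telescoping identity for the final tree replaces their induction over the run of the algorithm. Conditioning on group membership replaces the theorem on conditional risks that they import. The only result we use without proof is Sauer's lemma, and only for VC classes.

## 1 Introduction

Statistical learning usually judges a predictor by its loss averaged over a whole population. That average can be small while the predictor fails on a subpopulation, such as a demographic minority or the patients with a rare form of a disease. Such subpopulations are often nested, because they come from splitting the population on one attribute after another.

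The *multi-group (agnostic PAC) learning* model of Rothblum and Yona (2021) asks for a guarantee on each subpopulation. Given groups $\mathcal G$ and a benchmark class $\mathcal H$, the learner must nearly match, on every $g\in\mathcal G$, the best hypothesis for $g$. For hierarchical $\mathcal G$, Deng and Hsu (2024) achieve this with MGL-Tree. In this algorithm, each group keeps its parent's hypothesis unless its own empirical risk minimizer is better by a margin.

We simplify both halves of their analysis. First, we compute the risk of the final tree exactly, so that no intermediate tree has to be considered. Second, we prove the required concentration bound directly, one group at a time.

### 1.1 Summary of Results

We prove the main theorem of Deng and Hsu (2024), restated as Theorem 3.1. For finite $\mathcal H$, it gives excess risk $O(\sqrt{\log(|\mathcal H||\mathcal G|/\delta)/n_g})$ on every group $g$, where $n_g$ is the number of training examples in $g$.

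The proof rests on Lemma 3.2: the risk of the tree on $g$ *equals* the risk of the hypothesis stored at $g$, minus a weighted sum of the gains that the descendants of $g$ make over their parents. The margin test makes the first term nearly optimal and each gain nonnegative, and the theorem follows.

The same identity, applied to the empirical distribution, gives their correctness theorem (Theorem 3.3 here), which originally had a separate inductive proof.

### 1.2 Related Work

**Multi-group learning.** For arbitrary groups, Tosh and Hsu (2022) gave a decision list learner, Prepend, with a cube-root rate, and a randomized learner with a square-root rate. Globus-Harris et al. (2022) independently gave the decision list learner and studied how to keep updates from harming earlier groups. More recent work includes Zhang et al. (2026), Sun et al. (2026), and Okoroafor (2026). These papers analyze algorithms other than MGL-Tree.

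**Hierarchical groups.** MGL-Tree appears in Deng et al. (2023, Appendix A) and in Deng and Hsu (2024). Both analyses follow the tree through its successive updates, and we know of no other proof. We keep their central observation, that a margin of twice the estimation error turns an empirical improvement into a true one.

**Proof techniques.** Our tools are classical. Telescoping along a root-to-leaf path is a familiar device for regression trees (see, e.g., Agarwal et al., 2022). Treating the examples in one group as an i.i.d. sample from that group is also standard (e.g., Vovk, 2012). Appendix A uses the symmetrization of Vapnik and Chervonenkis (1971), the usual exponential-moment bound for a finite maximum (e.g., Massart, 2000), and thresholded losses as in Tosh and Hsu (2022). Our contribution is the shorter route that these tools give to the theorem.

## 2 Problem Setup

### 2.1 Setting and notation

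Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $S$ consist of $n\ge1$ i.i.d. examples $(x_i,y_i)$ from $\mathcal D$. We also write $S$ for the empirical distribution. The class $\mathcal H$ consists of functions $\mathcal X\to\mathcal Z$, and $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ is an arbitrary loss.

A *group* is a nonempty set $g\subseteq\mathcal X$, with indicator $g(x)$ and sample count $n_g:=\sum_i g(x_i)$. For a distribution $P$ and a predictor $f$, the *group-conditional risk* is
$$L_P(f\mid g):=\mathbb E_{(x,y)\sim P}[\ell(f(x),y)\mid x\in g].$$
We set it to $0$ if $P(g)=0$, and we read a bound with $n_g=0$ in its denominator as $+\infty$. Let $\hat h^g$ be a minimizer of $L_S(\cdot\mid g)$ over $\mathcal H$. As usual, we assume that these minimizers exist and that the sets, functions and suprema involved are measurable.

### 2.2 Background on multi-group agnostic learning

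Fix a finite collection of groups $\mathcal G$ and $\delta\in(0,1)$. The learner seeks a predictor $f$, not necessarily in $\mathcal H$, whose *excess risks*
$$L_{\mathcal D}(f\mid g)-\inf_{h\in\mathcal H}L_{\mathcal D}(h\mid g),\qquad g\in\mathcal G,$$
are all small with probability at least $1-\delta$.

With a general loss, "$\mathcal H$ has VC dimension $d$" has two readings, and our proof covers both:

1. $\mathcal H$ is a class of binary-valued functions with VC dimension $d$.
2. The class $\overline{\mathcal H}:=\{(x,y)\mapsto\mathbf 1\{\ell(h(x),y)\ge t\}:h\in\mathcal H,\ t\in\mathbb R\}$ has VC dimension $d$. This is the form used in Deng and Hsu (2024, Lemma A.3).

### 2.3 Hierarchical group structure

**Definition 2.1** (Hierarchically structured groups). The collection $\mathcal G$ is *hierarchically structured* if any two of its groups are disjoint or nested.

Such a collection forms a tree with nodes $\mathcal G\cup\{\mathcal X\}$ and root $\mathcal X$. The parent $\operatorname{pa}(g)$ of a node $g\ne\mathcal X$ is the smallest node that strictly contains $g$. The children of a node need not cover it.

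**Definition 2.2** (Tree predictor). Given a hypothesis $f^g\in\mathcal H$ at each node $g$, the *tree predictor* is $f(x):=f^{u}(x)$, where $u$ is the smallest node containing $x$.

## 3 Learning hierarchical groups

We state the theorem, the algorithm and the key lemma, and then compare our argument with the original. The proofs are in Appendices A and B.

### 3.1 Algorithm: Multi-group Tree

**Theorem 3.1** (Theorem 3.2 of Deng and Hsu, 2024). *Let $\mathcal G$ be hierarchically structured. If $\mathcal H$ is finite, set*
$$\epsilon_n(g):=18\sqrt{\frac{2\log(|\mathcal G||\mathcal H|)+\log(8/\delta)}{n_g}}.$$
*If instead $\mathcal H$ has finite VC dimension $d\ge1$, set*
$$\epsilon_n(g):=18\sqrt{\frac{2d\log(16|\mathcal G|n/\delta)}{n_g}}.$$
*In either case, with probability at least $1-\delta$, the output $f$ of Algorithm 1 satisfies*
$$L_{\mathcal D}(f\mid g)-\inf_{h\in\mathcal H}L_{\mathcal D}(h\mid g)\le2\epsilon_n(g)\qquad\text{for all }g\in\mathcal G.$$

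> **Algorithm 1: MGL-Tree** (Deng and Hsu, 2024)
>
> **Input:** sample $S$, hierarchically structured $\mathcal G$, margins $\epsilon_n(g)\ge0$.
>
> 1. Set $f^{\mathcal X}:=\hat h^{\mathcal X}$.
> 2. Visit the other nodes $g$ in breadth-first order. If $L_S(f^{\operatorname{pa}(g)}\mid g)-L_S(\hat h^g\mid g)\ge\epsilon_n(g)$, set $f^g:=\hat h^g$. Otherwise, set $f^g:=f^{\operatorname{pa}(g)}$.
> 3. Return the tree predictor $f$.

For a node $u\ne\mathcal X$, define its *gain* over its parent under a distribution $P$ by
$$\Delta_P(u):=L_P(f^{\operatorname{pa}(u)}\mid u)-L_P(f^u\mid u).$$
We use only two properties of the algorithm, both immediate from Steps 1 and 2:
$$L_S(f^g\mid g)-L_S(h\mid g)\le\epsilon_n(g)\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H,\tag{1}$$
$$f^u=f^{\operatorname{pa}(u)}\quad\text{or}\quad\Delta_S(u)\ge\epsilon_n(u)\qquad\text{for each node }u\ne\mathcal X.\tag{2}$$

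The key lemma expresses the risk of the whole tree through these local quantities.

**Lemma 3.2** (Telescoping identity). *For any tree predictor $f$, any distribution $P$, and any $g\in\mathcal G$ with $P(g)>0$,*
$$L_P(f\mid g)=L_P(f^g\mid g)-\sum_{u\in\mathcal G:\,u\subsetneq g}P(u\mid g)\,\Delta_P(u).$$

Theorem 3.1 comes from taking $P=\mathcal D$. Taking $P=S$ gives the following.

**Theorem 3.3** (Correctness; Theorem 3.4 of Deng and Hsu, 2024). *For every sample and all nonnegative margins, the output of Algorithm 1 satisfies*
$$L_S(f\mid g)\le\inf_{h\in\mathcal H}L_S(h\mid g)+\epsilon_n(g)\qquad\text{for all }g\in\mathcal G.$$

### 3.2 Comparing the two proofs

**The tree.** Deng and Hsu induct on the steps of the search, maintaining the risk bound for every group visited so far. This requires a lemma describing the intermediate trees and a lemma decomposing risks over disjoint unions. Each step splits according to whether an update occurs. After an update, the bound is re-established separately for the current group, its ancestors, and the other visited groups.

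Lemma 3.2 removes the intermediate trees, the invariant and this three-way check. What remains is one sign per edge, and each sign compares two members of $\mathcal H$ on a single group.

**Concentration.** The original proof cites Theorem 1 of Tosh and Hsu (2022), which generalizes a result of Balsubramani et al. (2019) on empirical conditional measures. That theorem is uniform over possibly infinite families of groups. Theorem 3.1 already pays for $\log|\mathcal G|$, so this generality is not needed. We fix a group and condition on which examples fall in it. The random denominator $n_g$ becomes a constant, and the empirical conditional risk becomes an ordinary i.i.d. average.

## 4 Conclusion

The guarantee for MGL-Tree follows from an exact formula for the risk of a tree predictor and a single-group deviation bound. The hierarchy enters only through the fact that the groups containing a point form a chain.

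## A Technical Lemma

Let $N:=|\mathcal H|$ in the finite case and $N:=(2n+1)^d$ in the VC case. Sauer's lemma (Sauer, 1972) states that a binary-valued class of VC dimension $d$ has at most $\sum_{j\le d}\binom kj\le(k+1)^d$ restrictions to any $k$ points. So, in the finite case and under either reading in Section 2.2:

> $(*)$ For a fixed threshold $t$ and a fixed list of at most $2n$ examples, the vector of indicators $\mathbf 1\{\ell(h(x),y)\ge t\}$ on that list takes at most $N$ values as $h$ ranges over $\mathcal H$.

**Lemma A.1.** *With probability at least $1-\delta$, for all $g\in\mathcal G$ and $h\in\mathcal H$,*
$$|L_{\mathcal D}(h\mid g)-L_S(h\mid g)|\le r(g):=\sqrt{\frac{2\log(2N|\mathcal G|/\delta)}{n_g}}.$$

*Proof.* Fix $g$, and condition throughout on $g(x_1),\dots,g(x_n)$. Then $m:=n_g$ and $r:=r(g)$ are constants, and we may assume $m\ge1$. The examples $w_1,\dots,w_m$ that fall in $g$ are i.i.d. from $\mathcal D(\cdot\mid g)$. Let $M:=\sup_h|L_{\mathcal D}(h\mid g)-L_S(h\mid g)|$.

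Independently draw $w'_1,\dots,w'_m$ from $\mathcal D(\cdot\mid g)$, uniform signs $\sigma_1,\dots,\sigma_m$, and a uniform $t\in[0,1]$. Put
$$b_h(x,y):=\mathbf 1\{\ell(h(x),y)\ge t\},\qquad a_i(h):=b_h(w_i')-b_h(w_i)\in\{-1,0,1\}.$$
Averaging $b_h$ over $t$ returns the loss of $h$. Hence, given $w_1,\dots,w_m$, the sum $\sum_i a_i(h)$ has mean $m\,(L_{\mathcal D}(h\mid g)-L_S(h\mid g))$. Therefore
$$\mathbb E\,e^{rmM}\le\mathbb E\max_h e^{r|\sum_i a_i(h)|}=\mathbb E\max_h e^{r|\sum_i\sigma_ia_i(h)|}\le2Ne^{mr^2/2}.$$
The first step is Jensen's inequality. The second holds because swapping $w_i$ with $w_i'$ preserves the joint distribution and negates $a_i(h)$ for every $h$. For the third, fix everything but the signs. By $(*)$, there are at most $N$ vectors $(a_i(h))_{i\le m}$, and each contributes at most $2\prod_i\cosh(ra_i(h))\le2e^{mr^2/2}$.

Markov's inequality now gives
$$\mathbb P[M>r]\le e^{-mr^2}\cdot2Ne^{mr^2/2}=\delta/|\mathcal G|.$$
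Average over $g(x_1),\dots,g(x_n)$, and take a union bound over $g\in\mathcal G$. ∎

For finite $\mathcal H$, the bound on $\mathbb P[M>r]$ also follows from the first paragraph by Hoeffding's inequality and a union bound over $\mathcal H$.

## B Proof of Theorems 3.1 and 3.3

*Proof of Lemma 3.2.* Fix $(x,y)$ with $x\in g$. The groups $u\subseteq g$ that contain $x$ form a chain $g=u_0\supsetneq u_1\supsetneq\dots\supsetneq u_k$. Each is the parent of the next, and $f(x)=f^{u_k}(x)$. Telescoping along the chain gives
$$\ell(f(x),y)=\ell(f^g(x),y)-\sum_{u\in\mathcal G:\,u\subsetneq g}u(x)\Big[\ell(f^{\operatorname{pa}(u)}(x),y)-\ell(f^u(x),y)\Big].$$
Take expectations under $P(\cdot\mid g)$. ∎

*Proof of Theorem 3.3.* The claim is trivial if $n_g=0$. By (2), every $\Delta_S(u)$ is nonnegative, so Lemma 3.2 gives $L_S(f\mid g)\le L_S(f^g\mid g)$. Now apply (1). ∎

*Proof of Theorem 3.1.* The quantity $\log(2N|\mathcal G|/\delta)$ is at most $2\log(|\mathcal G||\mathcal H|)+\log(8/\delta)$ in the finite case, and at most $d\log(6|\mathcal G|n/\delta)$ in the VC case. Since $2\sqrt2\le18$, we have $2r(g)\le\epsilon_n(g)$ for all $g\in\mathcal G$.

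Work on the event of Lemma A.1. For any two members of $\mathcal H$, including those chosen by the algorithm, replacing $S$ by $\mathcal D$ changes the difference of their risks on a group $g$ by at most $2r(g)$. So by (2), each gain $\Delta_{\mathcal D}(u)$ is either $0$ or at least $\epsilon_n(u)-2r(u)\ge0$.

Let $h\in\mathcal H$ and $g\in\mathcal G$. We may assume $\mathcal D(g)>0$, as the claim is otherwise trivial. By Lemma 3.2 and then (1),
$$L_{\mathcal D}(f\mid g)-L_{\mathcal D}(h\mid g)\le L_{\mathcal D}(f^g\mid g)-L_{\mathcal D}(h\mid g)\le\epsilon_n(g)+2r(g)\le2\epsilon_n(g).$$
Taking the supremum over $h$ completes the proof. ∎

The proof used the margins only through $\epsilon_n(g)\ge2r(g)$. Theorem 3.1 therefore remains true with the constant $18$ replaced by $2\sqrt2$.
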